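\documentclass[final,1p]{elsarticle}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\T}{\mathrm{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathbf{Y}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}

\begin{document}

\begin{frontmatter}

\title{Stochastic Gradient Descent for Random Elliptic Equations with Monotone Lipschitz Nonlinearity: A Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Uncertain material data lead to differential equations with random coefficients. Wang and Knap proposed to solve semilinear elliptic equations of this kind by applying stochastic gradient descent to a discretized energy, and stated an $\mathcal{O}(n^{-1})$ bound on the expected energy error. We give a short, self-contained proof in two steps: 1) integrate one scalar inequality to trap the Taylor remainder of the energy between two parabolas; 2) deduce from this bound alone every property of the energy that the iteration needs. We assume a positive bounded diffusion coefficient, a nondecreasing Lipschitz nonlinearity, a fixed discretization with finite fourth moments, and the learning rates of Wang and Knap. Their statement needs two corrections: its hypotheses on the nonlinearity are incompatible, and its constant omits the initial error. Under our weaker hypotheses, their inequality holds at every iteration if and only if it holds at the first, and it holds from some iteration onward for every initial guess.
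\end{abstract}

\end{frontmatter}

\section{Introduction}

The coefficients of a physical model are seldom known exactly. The permeability of a rock or the conductivity of a composite, for instance, is better described by a random field $\kappa$ than by a single function. A standard model problem is then
\begin{equation}\label{eq:pde}
-\nabla\cdot(\kappa\nabla u)+f(u)=0\quad\text{in }D,\qquad u=0\quad\text{on }\partial D .
\end{equation}
Wang and Knap~\cite{WK} expand $u$ in spatial basis functions and polynomial chaos. They minimize the mean energy $J(c)$ over the coefficient vector $c$ by stochastic gradient descent (SGD)~\cite{RM}. Their main result~\cite[Theorem~4.1]{WK} states that, for suitable learning rates $\eta_n=\beta/(\gamma+n)$,
\begin{equation}\label{eq:WK}
\E\{J(c_n)\}-J(c^*)\le\frac{\nu}{\gamma+n},\qquad \nu=\frac{\beta^2LM_2}{2(\beta\lambda-1)} .
\end{equation}
Here $c^*$ is the minimizer, $\lambda$ and $L$ measure the convexity and smoothness of $J$, and $M_2$ measures the noise.

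Short proofs of such rates for abstract objectives fall into three families, according to how they control the noise. The first assumes that the stochastic gradient has a bounded second moment~\cite{NJLS,KNS16}. This fails here because $\nabla J$ is unbounded. The second assumes that the sampled objectives are uniformly smooth~\cite{Nguyen,GG}, which fails for Hermite chaos. Its relaxation to smoothness in expectation~\cite{Gower} uses different constants and step restrictions. The third compares the stochastic gradient with $\nabla J$. A recent streamlined account~\cite[Appendix~C]{KNS26} treats bounded variance, whereas the variance here generally grows like $|c|^2$. The general case is due to Bottou, Curtis and Nocedal~\cite[Theorem~4.7]{BCN}.

In every family, the hypotheses on $J$ must still be verified for~\eqref{eq:pde}, and this is most of the work. The only derivation of~\eqref{eq:WK} for this problem that we know is the one in~\cite{WK}. It differentiates the energy under the expectation. It then shows, by matrix estimates and the mean value theorem, that the gradient is Lipschitz continuous and strongly monotone. After a moment estimate it invokes~\cite{BCN}, whose proof needs the two gradient inequalities integrated back into inequalities for the energy.

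In this work we omit the round trip through the gradient. The required inequalities for the energy already hold for its integrand. Indeed, if $F'=f$ is nondecreasing with Lipschitz constant $L_f$, then for all $a,b\in\R$
\begin{equation}\label{eq:scalar}
0\le F(a+b)-F(a)-f(a)b=\int_0^b\big(f(a+s)-f(a)\big)\,ds\le\frac{L_f}{2}b^2 .
\end{equation}
A single integration of~\eqref{eq:scalar} replaces
\begin{enumerate}
\item[(I)] the Lipschitz and monotonicity lemmas~\cite[Lemmas~4.1 and~4.3]{WK};
\item[(II)] the descent lemma and its counterpart for strong convexity;
\item[(III)] the differentiation under the expectation.
\end{enumerate}
The resulting proof takes about a page and quotes no result from optimization. It does not need $f$ to be bounded, differentiable or strictly increasing, nor the spatial basis to lie in $L^4$.

The simplification lies in this route; the individual devices are classical. Two-sided bounds on a Taylor remainder serve as the basic hypothesis in~\cite{DGN,LFN}. For deterministic monotone problems, related energy bounds are derived from operator inequalities in~\cite{HW}. We use the gradient inequality of Polyak~\cite{Polyak} and the one-step estimate of~\cite{BCN}, and we solve the recursion by subtracting the target rate, as in proofs of Chung's lemma~\cite{Chung}. Each of these is proved below where it is used.

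Section~\ref{sec:model} lists the assumptions, and Section~\ref{sec:energy} introduces the discrete energy. Section~\ref{sec:sgd} contains the proof and determines when~\eqref{eq:WK} holds as printed. Two examples are given in Section~\ref{sec:examples}.

\section{Model problem}\label{sec:model}

Let $D\subset\R^d$ be a bounded domain and let $\Y$ be a random vector in $\R^K$. The data in~\eqref{eq:pde} are measurable functions $\kappa(x,\Y)$ and $f(x,u,\Y)$. We impose the following conditions.

\begin{assumption}\label{as:kappa}
There is a constant $\kappa_{\max}$ such that, almost surely, $0<\kappa(x,\Y)\le\kappa_{\max}$ for all $x\in D$.
\end{assumption}

\begin{assumption}\label{as:f}
There are constants $f_{\max}$ and $L_f$ such that, almost surely, for all $x\in D$ and $a\le b$,
\[
|f(x,0,\Y)|\le f_{\max},\qquad 0\le f(x,b,\Y)-f(x,a,\Y)\le L_f(b-a).
\]
\end{assumption}

\begin{remark}\label{rem:assumption}
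Assumption~2 of~\cite{WK} requires $f$ to be Lipschitz in $u$, with $|f|\le f_{\max}$ and $\partial_uf\ge\delta>0$ for all $u\in\R$. No such function exists, since it would satisfy $\delta u\le f(u)-f(0)\le2f_{\max}$ for all $u>0$. The natural repairs are to allow $\delta=0$, or to bound $f$ only at $u=0$. Assumption~\ref{as:f} covers both.
\end{remark}

\section{Energy minimization and polynomial chaos expansion}\label{sec:energy}

\subsection{The energy}

Put $F(x,u,\Y)=\int_0^uf(x,s,\Y)\,ds$. We usually suppress the arguments $x$ and $\Y$. Problem~\eqref{eq:pde} is the Euler--Lagrange equation of
\[
E(u)=\E\left\{\int_D\frac12\kappa|\nabla_xu|^2+F(u)\,dx\right\}.
\]
Any other integrable primitive of $f$ changes $E$ by a constant and leaves our statements unaffected. By Assumption~\ref{as:f}, almost surely~\eqref{eq:scalar} holds at every $x\in D$.

\subsection{Polynomial chaos expansion}

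Fix spatial basis functions $\phi_1,\dots,\phi_M$ and chaos polynomials $\Psi_0,\dots,\Psi_N$~\cite{XK}.

\begin{assumption}\label{as:basis}
The $\phi_i$ are linearly independent in $H_0^1(D)$. The random variables $\Psi_j(\Y)$ are linearly independent in $L^2$ and have finite fourth moments.
\end{assumption}

Let $\Gamma(x,\Y)\in\R^{M(N+1)}$ be the vector of all products $\phi_i(x)\Psi_j(\Y)$. For $c\in\R^{M(N+1)}$ set
\[
u_c=c^{\T}\Gamma,\qquad J(c)=E(u_c).
\]
We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. Thus $|u_c|\le|\Gamma||c|$ and $|\nabla_xu_c|\le|\nabla_x\Gamma||c|$. All integrals below are controlled by the random variable
\[
\ell(\Y)=\int_D\kappa|\nabla_x\Gamma|^2+L_f|\Gamma|^2+f_{\max}|\Gamma|\,dx .
\]
It is at most a constant times $1+\sum_j\Psi_j(\Y)^2$, and so
\begin{equation}\label{eq:ell}
\E\{\ell(\Y)^2\}<\infty .
\end{equation}
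In particular $J$ is finite, since $|F(u)|\le f_{\max}|u|+\frac12L_fu^2$. From here on, Assumption~\ref{as:kappa} is used only through $\kappa>0$ and~\eqref{eq:ell}.

\section{Stochastic gradient descent for the semilinear problem}\label{sec:sgd}

\subsection{Convergence of the iteration}

Let $\Y_1,\Y_2,\dots$ be independent copies of $\Y$, and let $c_1$ be a deterministic initial guess. The iteration of~\cite{WK} is
\begin{equation}\label{eq:sgd}
c_{n+1}=c_n-\eta_ng(c_n,\Y_n),\qquad g(c,\Y)=\int_D\kappa\,\nabla_x\Gamma\,\nabla_xu_c+f(u_c)\Gamma\,dx .
\end{equation}
Since $|f(u)|\le f_{\max}+L_f|u|$, the triangle inequality gives
\begin{equation}\label{eq:growth}
|g(c,\Y)|\le\ell(\Y)(1+|c|).
\end{equation}
We need two lemmas, one on the energy and one on the noise.

\begin{lemma}\label{lem:parabolas}
Under Assumptions~\ref{as:kappa}--\ref{as:basis}, there are constants $0<\lambda\le L$ such that, for all $c$ and $v$,
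\begin{equation}\label{eq:parabolas}
\frac\lambda2|v|^2\le J(c+v)-J(c)-\E\{g(c,\Y)\}\cdot v\le\frac L2|v|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Since $u_{c+v}=u_c+u_v$, the middle term equals
\[
\E\left\{\int_D\frac12\kappa|\nabla_xu_v|^2+\big[F(u_c+u_v)-F(u_c)-f(u_c)u_v\big]\,dx\right\}.
\]
By~\eqref{eq:scalar}, the bracket lies between $0$ and $\frac12L_fu_v^2$. Hence the upper bound holds with $L=\E\{\ell(\Y)\}$. The lower bound holds with $\lambda$ the least eigenvalue of the quadratic form $v\mapsto\E\{\int_D\kappa|\nabla_xu_v|^2dx\}$. If this form vanishes at $v$, then $u_v(\cdot,\Y)=0$ in $H_0^1(D)$ almost surely, and $v=0$ by linear independence. Thus $\lambda>0$.
\end{proof}

Everything we need about $J$ follows from~\eqref{eq:parabolas}, for any positive $\lambda,L$ satisfying it. The remainder is $\mathcal{O}(|v|^2)$, so $J$ is differentiable and $\nabla J(c)=\E\{g(c,\Y)\}$. The lower bound at $c=0$ shows that $J(v)\to\infty$ as $|v|\to\infty$. Hence $J$ has a minimizer $c^*$, and $\nabla J(c^*)=0$. Write $\Delta(c)=J(c)-J(c^*)$. The lower bound, applied from $c^*$ to $c$ and then from $c$ to $c^*$, gives
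\begin{equation}\label{eq:chain}
\frac\lambda2|c-c^*|^2\le\Delta(c)\le|\nabla J(c)|\,|c-c^*|-\frac\lambda2|c-c^*|^2\le\frac{|\nabla J(c)|^2}{2\lambda}.
\end{equation}
In particular, $c^*$ is unique.

\begin{lemma}\label{lem:moment}
Under Assumptions~\ref{as:kappa}--\ref{as:basis}, there are constants $M_1\ge0$ and $M_2>0$ such that, for all $c$,
\begin{equation}\label{eq:moment}
\E\{|g(c,\Y)|^2\}\le M_1|\nabla J(c)|^2+M_2 .
\end{equation}
\end{lemma}

\begin{proof}
By~\eqref{eq:chain}, $|c|\le|c^*|+|\nabla J(c)|/\lambda$. Insert this in~\eqref{eq:growth}, square, and use~\eqref{eq:ell}. We may take $M_1=2\lambda^{-2}\E\{\ell^2\}$ and $M_2=2(1+|c^*|)^2\E\{\ell^2\}$.
\end{proof}

We can now prove the main result. We write $s_+=\max\{s,0\}$.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:kappa}--\ref{as:basis}, let $\lambda,L,M_2>0$ and $M_1\ge0$ be any constants satisfying~\eqref{eq:parabolas} and~\eqref{eq:moment}. Suppose that
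\[
\eta_n=\frac\beta{\gamma+n}\quad(n\ge1),\qquad\beta>\lambda^{-1},\qquad\gamma>0,\qquad LM_1\eta_1\le1,
\]
and put $\nu=\beta^2LM_2/(2(\beta\lambda-1))$. Then, for every $c_1$ and every $n\ge1$,
\begin{equation}\label{eq:main}
\E\{J(c_n)\}-J(c^*)\le\frac\nu{\gamma+n}+\left(J(c_1)-J(c^*)-\frac\nu{\gamma+1}\right)_{\!+}\left(\frac{\gamma+1}{\gamma+n}\right)^{\beta\lambda}.
\end{equation}
\end{theorem}

\begin{proof}
Fix $c$. Apply the upper bound in~\eqref{eq:parabolas} to each realization of $v=-\eta_ng(c,\Y)$ and take expectations. Using~\eqref{eq:moment}, and then $LM_1\eta_n\le1$ and~\eqref{eq:chain}, we get
\begin{align}
\E\{\Delta(c-\eta_ng(c,\Y))\}
&\le\Delta(c)-\frac{\eta_n}2(2-LM_1\eta_n)|\nabla J(c)|^2+\frac{LM_2}2\eta_n^2\label{eq:step0}\\
&\le(1-\lambda\eta_n)\Delta(c)+\frac{LM_2}2\eta_n^2 .\label{eq:step}
\end{align}
The left side is nonnegative and $\Delta$ is unbounded, so $1-\lambda\eta_n\ge0$.

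Put $t=\gamma+n$, $p=\beta\lambda$ and $r_n=\E\{\Delta(c_n)\}-\nu/(\gamma+n)$. The last term of~\eqref{eq:step} equals $\nu(p-1)/t^2$. Since $c_n$ is independent of $\Y_n$, we may average~\eqref{eq:step} over $c=c_n$ to obtain
\[
\E\{\Delta(c_{n+1})\}\le\Big(1-\frac pt\Big)r_n+\nu\,\frac{t-1}{t^2}\le\Big(1-\frac pt\Big)r_n+\frac\nu{t+1}.
\]
That is, $r_{n+1}\le(1-p/t)r_n$. By Bernoulli's inequality,
\[
0\le1-\frac pt\le\Big(1-\frac1t\Big)^p\le\Big(\frac t{t+1}\Big)^p .
\]
Hence $(\gamma+n)^p(r_n)_+$ is nonincreasing in $n$, which proves~\eqref{eq:main}.
\end{proof}

\begin{remark}
We add three comments on the scope of the theorem.
\begin{enumerate}
\item It applies with the very constants of~\cite{WK}. There, $M_1$ and $M_2$ are defined by~\eqref{eq:moment}, $L$ is a Lipschitz constant of $\nabla J$, and $\lambda$ satisfies $(\nabla J(c+v)-\nabla J(c))\cdot v\ge\lambda|v|^2$. Any such $\lambda$ and $L$ satisfy~\eqref{eq:parabolas}, because its middle term is $\int_0^1(\nabla J(c+sv)-\nabla J(c))\cdot v\,ds$.
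\item The rule for $\eta_n$ is printed in~\cite{WK} for $n>1$. We read it for $n\ge1$, since the bound on $\eta_1$ is imposed there as a condition on $\beta$ and $\gamma$.
\item Like the theorem of~\cite{WK}, it concerns the plain iteration~\eqref{eq:sgd} on a fixed space. The constants depend on the basis, and the Hessian-preconditioned variant is not covered.
\end{enumerate}
\end{remark}

\subsection{The role of the initial guess}

The right side of~\eqref{eq:WK} does not involve $c_1$, while its left side at $n=1$ is unbounded in $c_1$. Some correction for the initial error is therefore unavoidable. Part~(a) below is the corrected form found in~\cite[Theorem~4.7]{BCN}, the result on which~\cite{WK} relies. Parts~(b) and~(c) say when no correction is needed.

\begin{corollary}\label{cor:printed}
Under the hypotheses of Theorem~\ref{thm:main}, the following hold for every $c_1$.
\begin{enumerate}
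\item[(a)] Inequality~\eqref{eq:WK} holds for all $n\ge1$ with $\nu$ replaced by $\max\{\nu,(\gamma+1)\Delta(c_1)\}$.
\item[(b)] It holds as printed for all $n\ge1$ if and only if $\Delta(c_1)\le\nu/(\gamma+1)$.
\item[(c)] It holds as printed for all sufficiently large $n$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), lower the exponent $\beta\lambda$ in~\eqref{eq:main} to $1$. The condition in (b) is sufficient by (a), and it is necessary because it is the case $n=1$ of~\eqref{eq:WK}.

For (c), let $\mu=\lambda(2-LM_1\eta_2)$. Then $\mu>\lambda$, since $LM_1\eta_2<1$. By~\eqref{eq:step0} and~\eqref{eq:chain}, estimate~\eqref{eq:step} holds for $n\ge2$ with $\mu$ in place of $\lambda$. The argument following~\eqref{eq:step}, started from the finite value $\E\{\Delta(c_2)\}$, gives
\[
\E\{\Delta(c_n)\}\le\frac{\beta^2LM_2}{2(\beta\mu-1)}\,\frac1{\gamma+n}+\E\{\Delta(c_2)\}\left(\frac{\gamma+2}{\gamma+n}\right)^{\beta\mu},\qquad n\ge2.
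\]
The coefficient of $1/(\gamma+n)$ is strictly less than $\nu$, and the last term is $o(n^{-1})$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Model linear problem with constant coefficient}

We first show that the initial error cannot be ignored at any fixed iteration. Take $D=(0,1)$, $\kappa=1$, $f=0$, $M=1$, $N=0$ and $\Psi_0=1$, with $\int_D(\phi_1')^2\,dx=1$. Then $J(c)=c^2/2$ and $g(c,\Y)=c$. The choices $\lambda=L=M_1=M_2=1$ and $\beta=\gamma=2$ are admissible, and they give
\[
\nu=2,\qquad c_n=c_1\prod_{k=1}^{n-1}\frac k{k+2}=\frac{2c_1}{n(n+1)} .
\]
Given $n$, choose $c_1=n(n+1)$. Then $J(c_n)-J(c^*)=2>\nu/(\gamma+n)$. Thus the threshold in Corollary~\ref{cor:printed}(c) must depend on $c_1$. The same iteration arises from $f(u)=u$ with $\int_D(\phi_1')^2+\phi_1^2\,dx=1$. The correction is therefore needed under either repair in Remark~\ref{rem:assumption}.

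\subsection{Model semilinear problem with log-normal random field}

The computations in~\cite{WK} use log-normal coefficients, which violate the uniform bounds assumed there. Let $\Y$ be standard Gaussian, and let $\kappa(x,\Y)=\exp(\sum_{k=1}^Kb_k(x)Y_k)$ with bounded measurable functions $b_k$. Keep Assumptions~\ref{as:f} and~\ref{as:basis}. Then $0<\kappa\le e^{C|\Y|}$ for some constant $C$, so $\ell(\Y)$ is bounded by $e^{C|\Y|}$ times a polynomial in $\Y$. Hence~\eqref{eq:ell} holds. Since Section~\ref{sec:sgd} uses only $\kappa>0$ and~\eqref{eq:ell}, Theorem~\ref{thm:main} and Corollary~\ref{cor:printed} remain valid for these fields.

\section*{Summary and Conclusion}

We have proved the $\mathcal{O}(n^{-1})$ convergence theorem of Wang and Knap for every nondecreasing Lipschitz nonlinearity that is bounded at $u=0$. The learning rates and the leading constant are theirs, and the necessary term for the initial error has been restored. The proof integrates the scalar inequality~\eqref{eq:scalar} once. The resulting bound~\eqref{eq:parabolas} supplies the unbiasedness of the stochastic gradient, the minimizer and the decrease of the energy, so no lemma on the regularity of the gradient is needed. Nonlinearities that are not monotone, and learning rates rescaled by sampled Hessians, lie outside the present analysis.

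\end{document}
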